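# Ergodic Stochastic Optimization With Polynomial Work per Slot: A Log-Squared Law for Independent Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ergodic stochastic optimization (ESO) reaches the optimal operating point of a fading network by solving a nonconvex problem in every slot. We study how much of the optimum survives when the work per slot is polynomial in the number $n$ of links and convergence time is unrestricted. Fading is independent across links and i.i.d. across slots, and subsets of feasible schedules are feasible. A variant of ESO that makes $n$ feasibility tests per slot, and does not know the fading distribution, almost surely attains a fraction $\Omega(1/\log^2 n)$ of the ergodic capacity region. On conflict graphs of maximum degree $\Delta$ the fraction is $\Omega(1/\log^2\Delta)$. The algorithm uses exponentially long frames. Conversely, when schedules are accessed through feasibility tests, there are networks in which no policy with polynomial work per slot exceeds a fraction $O((\log\log n)^2/\log^2 n)$, even after unlimited training. Under an exponential average-case hardness assumption, a bound $O((\log\log n)^4/\log n)$ holds for some explicitly given conflict graphs, and for fixed-rate power control over some Rayleigh interference channels.**

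***Index Terms*—Computational complexity, fading channels, Gibbs sampling, optimization, scheduling, wireless networks.**

## I. Introduction

This paper concerns the computational price of ergodic optimality. A network of $n$ links observes a fading state $\mathbf h(t)$ in every slot and must answer with a feasible set of active links before the state changes. Performance is measured by long run averages, so the network may learn and search for as long as it likes. The work done in any one slot, however, must be polynomial in $n$. We ask which fraction of the ergodic capacity region can be guaranteed under this restriction.

### A. Motivation and Context

Ribeiro's ESO algorithm [1] reduces a nonconvex resource allocation problem with unknown state distribution to one Lagrangian maximization per slot. Max-weight and drift-plus-penalty control make a similar reduction [2], [3]. In the broadcast example of [1] the maximization is cheap, because each tone goes to its best user. With general interference it contains the maximum independent set problem, which is NP-hard to approximate within $n^{1-\delta}$ for any $\delta>0$ [4].

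This does not show that the ergodic problem is out of reach. Without fading, the search for good schedules can be spread over time, and the whole capacity region is attained with little work per slot by pick-and-compare [5] or adaptive carrier sensing [6]. Fast fading obstructs these methods by presenting a new instance in every slot. The guarantee for pick-and-compare then depends on the memory of the channel [7], and the guarantee for greedy scheduling depends on the interference structure [8]. Channel-aware carrier sensing is optimal if it runs fast enough relative to the fading, while with limited backoff rates its guarantee is the inverse chromatic number [9]. To our knowledge, the available guarantees for general networks and general independent fading decay polynomially in $n$. Another approach is to train a neural network to produce the allocation [10], which leaves open how well any network of moderate size can do.

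On the negative side, Shah, Tse, and Tsitsiklis [11] rule out policies that combine low complexity, high throughput, and low delay. Their argument needs the delay requirement, and so it does not constrain ergodic limits.

The closest mathematical results are prophet inequalities. Rubinstein [12] showed that if independent weights are revealed one at a time, irrevocable choices can collect a fraction $\Omega(1/\log^2 n)$ of the expected optimum under any constraint that is closed under subsets. His policy is not computationally efficient. Nearly matching examples with many scales of weights are given in [13]. The obstacle in that problem is missing information, whereas here the whole state is visible and the obstacle is computation. We borrow the grouping of weights by powers of two from this literature. Updating a stored Gibbs sample one element at a time is familiar from carrier sensing [6] and also appears in online contention resolution [14].

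### B. Organization and Results

Section II formulates the problem, introduces the algorithm, and states three results.

1. One greedy sweep per slot, started from the labels left by the previous sweep, attains a fraction $\Omega(1/\log^2 n)$ of the capacity region (Theorem 1). As in [1], the guarantee is almost sure and the fading distribution is not needed.
2. For general schedules accessed by feasibility tests, this fraction is optimal up to a factor $O((\log\log n)^2)$ (Theorem 2). No complexity assumption is used.
3. Under a cryptographic hardness assumption, no constant fraction can be guaranteed even for explicitly given conflict graphs (Theorem 3). Section II-A carries this over to power control.

Sections III, IV, and V prove these results in turn. The dual descent argument, which is of a standard kind, is in the Appendix. Section VI concludes.

*Notation:* Vectors are boldface and vector inequalities hold componentwise. We write $[\cdot]^+$ for the componentwise positive part and $|S|$ for the size of a set or the length of a string.

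## II. Sweep Algorithm and Its Limits

Consider $n\ge2$ links with states $\mathbf h=(h_1,\dots,h_n)$. The $h_i$ are independent, with arbitrary distributions, and $\mathbf h(t)$ is i.i.d. over slots. The feasible schedules form a fixed family $\mathcal A$ of subsets of $\{1,\dots,n\}$ that contains all singletons and is closed under taking subsets. The independent sets of a conflict graph are one example.

An active link chooses an allocation $p_i\in\mathcal P_i(h_i)$ and produces a bounded vector $\boldsymbol\phi_i(p_i;h_i)$. A schedule $S\in\mathcal A$ thus produces

$$\mathbf f_1(S,\mathbf p;\mathbf h)=\sum_{i\in S}\boldsymbol\phi_i(p_i;h_i).\tag{1}$$

The ergodic capacity region $\mathcal C$ is the set of values of $\mathbb E[\mathbf f_1]$ over all, possibly randomized, allocation rules. Let $f_0$ and $\mathbf f_2$ be continuous and concave on a compact convex set $\mathcal X$. For $0<\gamma\le1$ define

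$$P(\gamma)=\sup\big\{f_0(\mathbf x):\ \mathbf x\le\gamma\mathbf y,\ \ \mathbf f_2(\mathbf x)\ge\mathbf 0,\ \ \mathbf x\in\mathcal X,\ \ \mathbf y\in\mathcal C\big\}.\tag{2}$$

Then $P(1)$ is the problem of [1] for the production function (1), and $P(\gamma)$ is the same problem over a fraction $\gamma$ of the region. An average power budget is expressed by letting one component of $\boldsymbol\phi_i$ be $-p_i$.

Associate multipliers $\boldsymbol\lambda=(\boldsymbol\lambda_1,\boldsymbol\lambda_2)$ with the two inequalities in (2). The weight of link $i$ is

$$W_i=\max_{p\in\mathcal P_i(h_i)}\boldsymbol\lambda_1^T\boldsymbol\phi_i(p;h_i).\tag{3}$$

We assume that this single-link problem has a measurable maximizer that can be computed. The expensive step of ESO is the maximization of $\sum_{i\in S}W_i$ over $S\in\mathcal A$, and that is the step we replace.

Group the slots into frames of $T=\lceil30\,n\,2^n\ln(5n)\rceil$ slots. Each link carries either an integer label or no label, and $A_j$ denotes the set of links that currently have label $j$. Start with no labels and $\boldsymbol\lambda(1)=\mathbf 0$. Frame $k$ consists of the following steps.

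**(S1) Ergodic variables.** Choose $\mathbf x(k)$ to maximize $f_0(\mathbf x)-\boldsymbol\lambda_1^T(k)\mathbf x+\boldsymbol\lambda_2^T(k)\mathbf f_2(\mathbf x)$ over $\mathcal X$.

**(S2) Sweep.** In every slot, compute the weights (3) and visit the links in the order $1,\dots,n$. On visiting link $i$, erase its label and toss a fair coin. Give it the label $j=\lfloor\log_2W_i\rfloor$ if the coin shows heads, $W_i>0$, and $A_j\cup\{i\}\in\mathcal A$. After the sweep, activate a set $A_j$ that maximizes $2^j|A_j|$, using the maximizers in (3).

**(S3) Dual update.** Let $\mathbf y(k)$ be the average of (1) over the frame. For a step size $\epsilon>0$, set

$$\hat{\mathbf s}(k)=\big(\mathbf y(k)-\mathbf x(k),\ \mathbf f_2(\mathbf x(k))\big),\qquad\boldsymbol\lambda(k+1)=[\boldsymbol\lambda(k)-\epsilon\hat{\mathbf s}(k)]^+.\tag{4}$$

Every $A_j$ is feasible at all times. A slot requires $n$ single-link maximizations and at most $n$ feasibility tests, and the frame counter has $O(n)$ bits. During a sweep, the links not yet visited still carry their labels from the previous slot and can block link $i$. These stale labels are what distinguishes the sweep from ordinary greedy scheduling.

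For a conflict graph with maximum degree $\Delta\ge1$ we also consider a variant **(S2′)** with a different activation rule. Let $M=\lceil\log_2\Delta\rceil+1$. For each residue modulo $M$, take the links whose labels have that residue, and delete those that have a neighbor among them with a larger label. Adjacent links never share a label, so this gives $M$ independent sets. Activate the one with the largest total weight.

**Theorem 1:** Consider (S1)–(S3) with

$$\gamma=\frac1{12(\lceil\log_2n\rceil+1)\ln(5n)},\tag{5}$$

or, on a conflict graph, the variant (S2′) with

$$\gamma=\frac1{24(\lceil\log_2\Delta\rceil+1)\ln(5\Delta+5)}.\tag{6}$$

Let $\hat S$ be a constant bounding $\|\hat{\mathbf s}(k)\|$. Assume that some $\mathbf x_0\in\mathcal X$ and $\mathbf y_0\in\mathcal C$ satisfy $\mathbf x_0<\gamma\mathbf y_0$ and $\mathbf f_2(\mathbf x_0)>\mathbf 0$. Write $\bar{\mathbf x}(k)$ and $\bar{\mathbf y}(k)$ for averages over the first $k$ frames. Then the following hold almost surely.

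i) **Feasibility.** $\liminf_k[\bar{\mathbf y}(k)-\bar{\mathbf x}(k)]\ge\mathbf 0$ and $\liminf_k\mathbf f_2(\bar{\mathbf x}(k))\ge\mathbf 0$.

ii) **Near optimality over $\gamma\mathcal C$.** $\liminf_kf_0(\bar{\mathbf x}(k))\ge P(\gamma)-\epsilon\hat S^2/2$.

The converses need only the simplest instances. In an *on/off network*, the $h_i\in\{0,1\}$ are i.i.d., and an active link delivers rate $r_ih_i$ for a constant $r_i>0$. This describes Rayleigh fading with one transmission mode per link. The optimal ergodic sum rate is

$$R^*=\mathbb E\Big[\max_{S\in\mathcal A}\sum_{i\in S}r_ih_i\Big].\tag{7}$$

We say that a policy has *real-time size* $s$ if it operates as follows. Before each slot it selects a Boolean circuit with at most $s$ wires. The selection may depend in any way on the network, the fading distribution, the past, and private randomness. The circuit then maps $\mathbf h(t)$ to a schedule, and an infeasible schedule delivers nothing. Besides the usual gates, the circuit may use gates that test membership in $\mathcal A$. Let $\bar R$ denote the limit superior of the policy's time-averaged sum rate.

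Every algorithm that uses polynomial memory and polynomial time per slot has polynomial real-time size, however long it has been running. So does a finite-precision neural network of polynomial size, however it was trained. So does (S2) on an on/off network, because the coins, the old labels, and the label each link would request are known before the slot.

**Theorem 2:** There are a constant $C$ and on/off networks with arbitrarily large $n$ in which every policy of real-time size at most $2^{n^{1/48}}$ satisfies

$$\bar R\le C\,\frac{(\log\log n)^2}{\log^2n}\,R^*\quad\text{a.s.}\tag{8}$$

The family $\mathcal A$ in Theorem 2 is reached through its feasibility test. A conflict graph can be written into the circuit, so a converse for graphs requires a hardness assumption.

**Assumption H:** There is a search problem in which every string $y\in\{0,1\}^\ell$ has a solution of length polynomial in $\ell$, and solutions can be verified in polynomial time. Moreover, for some $c>0$ and all large $\ell$, no circuit of size $2^{c\ell}$ finds solutions for more than a fraction $2^{-c\ell}$ of the strings $y$.

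Inverting an exponentially secure one-way permutation is such a problem. Discrete logarithms on elliptic curves are the usual candidate.

**Theorem 3:** Under Assumption H, there are constants $C,c'>0$ and on/off networks defined by conflict graphs, with arbitrarily large $n$, in which every policy of real-time size at most $n^{c'\log\log n}$ satisfies

$$\bar R\le C\,\frac{(\log\log n)^4}{\log n}\,R^*\quad\text{a.s.}\tag{9}$$

*Remark 1:* Theorem 1 concerns ergodic limits and gives no useful delay bound. Slow convergence cannot be avoided in general. An efficient algorithm that reached the fraction (5) within polynomially many slots would, already without fading, approximate maximum independent sets within a polylogarithmic factor. By [4] this would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Remark 2:* The networks in Theorems 2 and 3 are specially constructed. They limit what can be guaranteed over all networks, and do not exclude better performance on structured classes such as geometric graphs.

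### A. Example: Interference Channel With Power Control

Let transmitter $i$ choose a power $p_i\in[0,1]$. Link $i$ delivers its fixed rate $r_i$ if

$$g_{ii}p_i\ge\beta\Big(1+\sum_{j\ne i}g_{ij}p_j\Big),\tag{10}$$

and delivers nothing otherwise. The gains $g_{ij}$ are independent and are redrawn in every slot. Each is exponentially distributed or identically zero. A policy's circuit now reads quantized gains and outputs powers in binary.

**Corollary 1:** Under Assumption H, the conclusion of Theorem 3 also holds for a sequence of channels of the form (10), with $R^*$ the optimal ergodic sum rate under power control.

The proof is at the end of Section V. Feasibility in (10) depends on the fading, so Theorem 1 is not claimed for this model.

## III. Performance of the Sweep

For each label, the sweep is a Gibbs sampler whose randomness is supplied by the fading. We first show that the corresponding Gibbs distribution favors large sets. The comparison between the number of sets in a family and their mean size follows a familiar pattern, see, e.g., [15].

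For a set $U$ of links, let $\operatorname{rk}(U)$ be the size of its largest feasible subset. Fix $\kappa$ with $1\le\kappa\le n$ and $|U|\le\kappa\operatorname{rk}(U)$ for all $U$. We may always take $\kappa=n$, and on a conflict graph we may take $\kappa=\Delta+1$.

**Lemma 1:** Let $O$ contain each link $i$ independently with probability $\theta_i$, and put $a=\mathbb E[\operatorname{rk}(O)]$. Let $\pi$ be the distribution on $\mathcal A$ with $\pi(S)\propto\prod_{i\in S}z_i$, where $z_i=\theta_i/(2-\theta_i)$. Then

$$\mathbb E_\pi|S|\ge\frac a{5\ln(5\kappa)}.\tag{11}$$

*Proof:* The function $\psi(u)=\ln\sum_{S\in\mathcal A}e^{u|S|}\prod_{i\in S}z_i$ is convex, and $\psi'(0)=\mathbb E_\pi|S|$. Since $z_i\ge\theta_i/2$,

$$e^{\psi(0)}\ge\mathbb E\sum_{S\in\mathcal A,\,S\subseteq O}2^{-|S|}\ge\mathbb E\big[(3/2)^{\operatorname{rk}(O)}\big]\ge(3/2)^a.\tag{12}$$

The second inequality keeps only the subsets of one largest feasible subset of $O$, and the third is Jensen's. Hence $\psi(0)\ge2a/5$.

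Since $z_i\le\theta_i$ and $\sum_i\theta_i=\mathbb E|O|\le\kappa a$, we also have

$$\psi(-u)\le\sum_i\ln(1+e^{-u}z_i)\le e^{-u}\kappa a.$$

Take $u=\ln(5\kappa)$. Convexity gives $\psi'(0)\ge[\psi(0)-\psi(-u)]/u\ge a/(5u)$. ∎

**Proposition 1:** Let $\mathcal F_k$ be the history before frame $k$, and let $\gamma$ be as in Theorem 1. Then, for every $\mathbf y\in\mathcal C$,

$$\mathbb E\big[\boldsymbol\lambda_1^T(k)\mathbf y(k)\mid\mathcal F_k\big]\ge\gamma\,\boldsymbol\lambda_1^T(k)\mathbf y.\tag{13}$$

*Proof:* Condition on $\mathcal F_k$ throughout. Let $O_j=\{i:2^j\le W_i<2^{j+1}\}$ and $a_j=\mathbb E[\operatorname{rk}(O_j)]$. Splitting a feasible schedule among the sets $O_j$ gives

$$\boldsymbol\lambda_1^T(k)\mathbf y\le\mathbb E\max_{S\in\mathcal A}\sum_{i\in S}W_i\le2\sum_j2^ja_j.\tag{14}$$

Fix $j$, let $\theta_i=\Pr[i\in O_j]$, and define $\pi$ as in Lemma 1. A visit to link $i$ removes it from $A_j$ and, if feasibility allows, inserts it with probability $\theta_i/2$. This uses only the current $h_i$ and the coin of link $i$, which are independent of all earlier visits. Under $\pi$, the conditional probability that $i\in S$ given $S\setminus\{i\}$ is $z_i/(1+z_i)=\theta_i/2$ if $S\cup\{i\}$ is feasible, and zero otherwise. Thus every visit preserves $\pi$.

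Run a second copy of $A_j$, started from $\pi$, with the same fading and coins. After each sweep, both copies are subsets of the current $O_j$. They agree from the first slot in which all $n$ coins show tails. The coins are independent of the fading, so after slot $t$ of the frame

$$\mathbb E|A_j(t)|\ge\mathbb E_\pi|S|-(1-2^{-n})^t\kappa a_j.$$

Averaging over the frame and using Lemma 1 and the value of $T$,

$$\frac1T\sum_{t=1}^T\mathbb E|A_j(t)|\ge\frac{a_j}{5\ln(5\kappa)}-\frac{2^n\kappa a_j}T\ge\frac{a_j}{6\ln(5\kappa)}.\tag{15}$$

It remains to compare the activated weight in a slot with $\Sigma=\sum_j2^j|A_j|$. Call $2^j$ the nominal weight of a link with label $j$. After the sweep, it is at most the link's true weight.

For (S2), let $j^*$ be the largest label in use. Links with labels at most $j^*-\lceil\log_2n\rceil$ contribute at most $2^{j^*}\le2^{j^*}|A_{j^*}|$ to $\Sigma$. At most $\lceil\log_2n\rceil$ other labels are in use. The activated weight is therefore at least $\Sigma/(\lceil\log_2n\rceil+1)$.

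For (S2′), a link with label $j$ causes the deletion of nominal weight at most $\Delta2^{j-M}\le2^{j-1}$. Each residue class thus keeps at least half of its nominal weight, and the activated weight is at least $\Sigma/(2M)$.

The frame average of the activated weight is $\boldsymbol\lambda_1^T(k)\mathbf y(k)$. Combining these bounds with (14) and (15), for $\kappa=n$ and $\kappa=\Delta+1$ respectively, gives (13). ∎

Proposition 1 says that a frame of sweeps acts, in expectation, as a $\gamma$-approximate primal iteration. That an approximate iteration supports a scaled region is a known principle [3], [16]. The Appendix gives the almost sure version, which completes the proof of Theorem 1.

## IV. Converse for General Schedules

Suppose that every circuit of size $s$ has expected sum rate at most $\rho$. The circuit used in slot $t$ is independent of $\mathbf h(t)$, so the strong law for bounded martingale differences gives $\bar R\le\rho$ almost surely. In this section and the next it therefore suffices to bound a single circuit.

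In our construction, large schedules are Reed–Solomon codewords of randomly marked messages. Marked messages are numerous enough that one of them fits the current fading. They are also so sparse that a circuit can reach few of them, and those few rarely fit. Matching codewords to random lists is also the source of hardness in [17]. The nesting of messages follows priority encoding [18].

Let $b$ be a large integer and set

$$q=2^b,\quad L=\Big\lfloor\frac b{8\log_2b}\Big\rfloor,\quad\theta=b^{-2},\quad d_j=b^{L+j},\quad N_j=Ld_j\qquad(1\le j\le L).\tag{16}$$

Put $D_j=d_1+\dots+d_j$ and $D_0=0$. These choices give

$$q^{1/8}\le d_j\le q^{1/4},\qquad D_{j-1}\le2d_j/b,\qquad\theta^{N_j}\ge q^{-d_j/4}.\tag{17}$$

Choose sets $U_j\subseteq\mathbb F_q$ with $|U_j|=N_j$. The links of *level* $j$ are the tuples $(j,u,\alpha,\alpha')$ with $u\in U_j$ and $\alpha,\alpha'\in\mathbb F_q$. Each has rate $1/N_j$ and is on with probability $\theta$. For large $b$ we have $q^2\le n\le q^3$.

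A *message of depth* $j$ is a vector $w=(w^-,w^+)\in\mathbb F_q^{D_{j-1}}\times\mathbb F_q^{d_j}$. Its *prefixes* are its initial segments of lengths $D_1,\dots,D_j$, so $w$ is one of its own prefixes. Regard vectors as coefficient lists of polynomials, with the empty vector as the zero polynomial, and define

$$K(w)=\{(j,u,w^-(u),w^+(u)):u\in U_j\}.\tag{18}$$

Let $\bar K(w)$ be the union of these sets over the prefixes of $w$. Mark every message independently with probability $\zeta=2^{-d_1}$, and call a message *valid* if all its prefixes are marked.

Write $S_j$ for the part of a schedule $S$ in level $j$. Declare $S$ feasible if it obeys three rules.

- **(F1)** It has at most one link for each pair $(j,u)$.
- **(F2)** If $j\ge2$ and $|S_j|>D_{j-1}$, there is a valid $w$ of depth $j-1$ such that $S_1\cup\dots\cup S_{j-1}\subseteq\bar K(w)$ and $\alpha=w(u)$ for every $(j,u,\alpha,\alpha')\in S_j$.
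- **(F3)** If $|S_j|>d_j$, there is a valid $w$ of depth $j$ such that $S_1\cup\dots\cup S_j\subseteq\bar K(w)$.

This family is closed under subsets and contains all singletons. It also contains $\bar K(w)$ for every valid $w$.

When (F1) holds and (F2) or (F3) applies, interpolation from $S_j$ leaves at most one candidate $w$. We implement the feasibility test by finding these candidates and looking up the marks of all their prefixes. One test makes at most $2L^2$ look-ups.

**Lemma 2:** With probability at least $1-Lq^{-1/2}$ over the marks and the fading, some feasible schedule has sum rate $L$.

*Proof:* We build a valid message one level at a time. Suppose that $w^-$ has been chosen using the marks and fading of levels below $j$. Let $X$ count the marked extensions $w=(w^-,w^+)$ for which all links of $K(w)$ are on. Dropping the index $j$, we have $\mathbb EX=q^d\zeta\theta^N\ge q$ by (17).

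Two distinct polynomials of degree less than $d$ agree at $a<d$ points of $U_j$. At most $\binom Naq^{d-a}$ of them agree with a given one at exactly $a$ points. Hence

$$\mathbb EX^2\le\mathbb EX+(\mathbb EX)^2\sum_a\binom Na(\theta q)^{-a}\le\mathbb EX+(\mathbb EX)^2e^{N/(\theta q)}.\tag{19}$$

Since $N/(\theta q)\le b^3q^{-3/4}$, Chebyshev's inequality gives $\Pr[X=0]\le q^{-1/2}$ for large $b$. If all $L$ steps succeed, $\bar K(w)$ delivers rate $1$ in every level. ∎

Call a message $w$ of depth $j$ *lucky* for a fading state if more than $2\theta N_j$ links of $K(w)$ are on. By the Chernoff bound, a fixed message is lucky with probability at most $e^{-\theta N_1/3}$.

**Lemma 3:** If $S$ is feasible and its test looks up no message that is both marked and lucky, then its sum rate is at most $2/L$.

*Proof:* Let $j$ be the largest level with $|S_j|>D_{j-1}$, or $j=0$ if there is none. Each level $i>j$ delivers at most $D_{i-1}/N_i\le2/(bL)$. By (F2), each $S_i$ with $i<j$ lies in $K(w)$ for a marked message $w$ that was looked up, and so delivers at most $2\theta$. Level $j$ delivers at most $1/L$ if $|S_j|\le d_j$. Otherwise it delivers at most $2\theta$, by (F3). The total is at most $2/b+2\theta L+1/L\le2/L$. ∎

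Let $s=\lceil2^{q^{1/16}}\rceil$, so that $s\ge2^{n^{1/48}}$. A *run* of a circuit consists of its evaluation followed by a feasibility test of its output. For large $b$ there are at most $2^{s^2}$ circuits of size $s$, and a run makes at most $s^2$ look-ups. The circuit may depend on the marks. We deal with this by the known device of running it on many independent inputs, see, e.g., [19].

**Lemma 4:** With probability at least $1-2^{1-s^2}$ over the marks, every circuit of size $s$ has probability at most $L^{-2}$, over the fading, of looking up a marked lucky message during a run.

*Proof:* Draw $s^3$ independent fading states. Let $\mathcal E$ be the event that some circuit, run on all of them, looks up at least $2s^2$ distinct marked messages.

Fix the states and a circuit, and reveal marks only when they are looked up. There are at most $s^5$ look-ups, and each new message is marked with probability $\zeta$. By (17), $s^5\zeta\le1/2$ for large $b$. A union bound over circuits gives

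$$\Pr[\mathcal E]\le2^{s^2}(s^5\zeta)^{2s^2}\le2^{-s^2}.\tag{20}$$

Now fix marks for which some circuit violates the lemma, and run that circuit on the states in order. Keep a list, and add one message to it whenever a run looks up a marked lucky message that is not yet listed. The probability that some listed message is lucky for the next state is at most $s^3e^{-\theta N_1/3}$. This is less than $L^{-2}/2$ for large $b$, because $\theta N_1\ge q^{1/8}/b^2$.

Each run therefore extends the list with conditional probability at least $L^{-2}/2$. Since $s/L^2\to\infty$, the list reaches length $2s^2$ with probability at least $1/2$. Thus $\mathcal E$ has conditional probability at least $1/2$ given any marks that violate the lemma. The claim follows from (20). ∎

*Proof (Theorem 2):* By Lemma 2 and Markov's inequality, $R^*\ge3L/4$ with probability at least $1-4Lq^{-1/2}$ over the marks. For large $b$ we can therefore fix marks for which both this bound and the conclusion of Lemma 4 hold.

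By (F1), no feasible schedule has sum rate above $L$. Lemmas 3 and 4 then bound the expected sum rate of every circuit of size $s$ by $2/L+L\cdot L^{-2}=3/L$. This is at most $4R^*/L^2$. Since $L=\Theta(\log n/\log\log n)$, (8) follows. ∎

## V. Converse for Conflict Graphs

The rules (F2) and (F3) constrain many links at once. To work with pairwise conflicts, we let links represent local views of a proof, as in [20]. The new difficulty is that the hard instance must come from independent fading, while a policy is free to ignore any links it finds inconvenient. We arrange the links in a tree so that a good schedule must solve an instance formed by the links that it does use.

We use two published results.

- **Codes [21].** There is $\eta>0$ such that strings of any length $a$ have binary encodings $\mathrm{Enc}$ of length $O(a)$, with a decoder $\mathrm{Dec}$ that corrects any fraction $2\eta$ of errors. Both run in polynomial time.
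- **Proofs of proximity [22].** For fixed $\eta>0$, every Boolean circuit $\Phi$ of size $N$ has a nonadaptive verifier that uses $O(\log N)$ random bits and reads $O(1)$ bits of an input $z$ and an auxiliary proof. If $\Phi(z)=1$, some proof is always accepted. If $z$ differs from every satisfying input in more than a fraction $\eta$ of its bits, every proof is accepted with probability at most $1/2$.

Let $b$ be large, and now set $m=\lceil\log_2b\rceil$ and $L=\lfloor b/\log_2^3b\rfloor$. A *certificate* for $y_1,\dots,y_d\in\{0,1\}^b$ lists these strings and, for every $m$ of them, a solution of the problem in Assumption H for their concatenation in increasing order of index. Certificates always exist. For $d\le L$ their length is $b^{O(m)}$.

**Lemma 5:** There are $B=2^{O(\log^3b)}$ and $V=O(b/\log^2b)$ with the following property. For each $1\le d<L$ there is a list of $B$ tests, each reading at most $V$ bits of strings $z_1,\dots,z_d$ and $\Pi$, such that:

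a) If $z_i=\mathrm{Enc}(y_i)$ for all $i$, then some $\Pi$ passes every test.

b) If more than $B/L$ tests pass, then decoding a fixed part of $\Pi$ gives a certificate for $\mathrm{Dec}(z_1),\dots,\mathrm{Dec}(z_d)$.

*Proof:* The string $\Pi$ consists of a string $Z$ and $d$ proofs of proximity. The $i$th proof is for a circuit $\Phi_i$ whose input is $|Z|$ copies of $z_i$ followed by $|z_i|$ copies of $Z$. The circuit accepts exactly when its input has this repeated form, $Z$ encodes a certificate, and $z_i$ encodes the $i$th string listed in that certificate. Its size is $b^{O(m)}$, so all the verifiers can use a common number $O(\log^2b)$ of random bits.

A test is a tuple of $\lceil\log_2L\rceil$ random strings. It passes if all $d$ verifiers accept on all of these strings. This gives the stated $B$ and $V$, and part a).

If more than $B/L$ tests pass, each verifier accepts with probability above $1/2$. The two halves of the input of $\Phi_i$ have equal length. Hence $Z$ is within relative distance $2\eta$ of an encoded certificate, and $z_i$ is within $2\eta$ of the encoding of that certificate's $i$th string. The certificate is $\mathrm{Dec}(Z)$ for every $i$, which proves b). ∎

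Take a complete $B$-ary tree with $L$ levels, the root having depth $1$. Give each node $v$ a string $z_v$ of Boolean variables, and give each internal node $u$ a further string $\Pi_u$. Apply Lemma 5 to $\Pi_u$ and the strings $z$ on the path from the root to $u$, inclusive. Assign one of the $B$ tests to each child of $u$.

The links are the triples $(v,\alpha,y)$, where $v$ is a node, $y\in\{0,1\}^b$, and $\alpha$ is a passing assignment to the variables read by the test of $v$. At the root, $\alpha$ is empty. The link asserts both $\alpha$ and $z_v=\mathrm{Enc}(y)$. Two links conflict if they assert different values for some variable. In particular, distinct links of the same node conflict.

A link at depth $d$ has rate $B^{1-d}$, and each link is on with probability $2^{-b}$. The number of links satisfies $2^b\le n\le B^L2^{V+b}=2^{O(b)}$.

*Proof (Theorem 3):* We first bound $R^*$ from below by assigning the variables from the root downward. On reaching $v$, the variables read by its test already have passing values $\alpha$, which depend only on the fading at its ancestors. With probability at least $1-1/e$, one of the $2^b$ links $(v,\alpha,y)$ is on. Select such a link, or an arbitrary $(v,\alpha,y)$ if there is none. Set $z_v=\mathrm{Enc}(y)$ and, if $v$ is internal, choose $\Pi_v$ by Lemma 5a). The selected links agree with a single assignment, so

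$$R^*\ge(1-1/e)L.\tag{21}$$

Now consider a circuit of size at most $2^{cmb/2}$. Let $S$ be the set of links in its output that are on, with $S$ empty if the output is infeasible. Call a node *occupied* if it has a link in $S$. The sum rate is the mean number of occupied nodes on a uniformly random path from the root to a leaf. In particular, it is at most $L$.

Call an internal node $u$ *revealing* if its path from the root contains at least $m$ occupied nodes and more than $B/L$ of its children are occupied. Suppose that no node is revealing. Once the random path has met $m$ occupied nodes, each further node is occupied with conditional probability at most $1/L$. The sum rate is then at most $m+1$.

We claim that, for large $b$, a revealing node exists with probability less than $1/L$. Suppose otherwise. The number of ways to choose a node $u$, nodes $v_1,\dots,v_m$ in order on its path, and assignments $\alpha_1,\dots,\alpha_m$ for them is at most $B^L2^L2^{mV}=2^{o(mb)}$. Given such a choice and $y=(y_1,\dots,y_m)\in\{0,1\}^{mb}$, let $\mathcal E_y$ be the event that $S$ contains all the links $(v_i,\alpha_i,y_i)$ and more than $B/L$ children of $u$ are occupied. Some fixed choice satisfies

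$$\sum_y\Pr[\mathcal E_y]\ge2^{-o(mb)}.\tag{22}$$

We use this choice to solve a uniformly random instance $y$. Draw a fading state, force the $m$ links $(v_i,\alpha_i,y_i)$ to be on, and run the circuit. Give the variables the values asserted by $S$, set all others to zero, and decode the fixed part of $\Pi_u$. On $\mathcal E_y$, the tests of the occupied children pass and $z_{v_i}=\mathrm{Enc}(y_i)$. By Lemma 5b), the decoded certificate contains a solution for $y$.

Because links fade independently, forcing these $m$ links to be on is the same as conditioning on that event. It has probability $2^{-mb}$ and contains $\mathcal E_y$. The success probability is therefore at least

$$2^{-mb}\sum_y\frac{\Pr[\mathcal E_y]}{2^{-mb}}\ge2^{-o(mb)}.\tag{23}$$

Fix the random draw at its best value, and replace each feasibility gate by $O(n^2)$ ordinary gates. The resulting circuit has size at most $2^{cmb/2+O(b)}\le2^{cmb}$. This contradicts Assumption H with $\ell=mb$, and proves the claim.

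The expected sum rate of the circuit is thus at most $m+2$. By (21), this is a fraction $O(m/L)=O((\log b)^4/b)$ of $R^*$. Finally, $\log n=\Theta(b)$, so $n^{c'\log\log n}\le2^{cmb/2}$ for a small enough $c'$. ∎

*Proof (Corollary 1):* Use the same links and rates. Let $g_{ii}$ have mean $1$ and put $\beta=b\ln2$. Call link $i$ on if $g_{ii}\ge\beta$, which has probability $2^{-b}$. Let $g_{ij}$ have mean $n^3$ if $i$ and $j$ conflict, and let it be zero otherwise. Using full power on an independent set shows that the optimum is still at least $(1-1/e)L$.

For conflicting links, $\Pr[g_{ij}\le g_{ii}]=1/(1+n^3)$. Hence, outside an event of probability at most $1/n$, every link that satisfies (10) is on and uses strictly more power than each of its neighbors. The exceptional event contributes at most $1$ to the expected sum rate.

The links whose power strictly exceeds that of all their neighbors form an independent set, which can be computed from the powers. Moreover, the gains can be generated from the on/off states by drawing in advance all cross gains and two conditional values for each direct gain. A power control circuit of size $s$ thus yields a random scheduling circuit of size $s\,n^{O(1)}$ whose expected sum rate is smaller by at most $1$. After decreasing $c'$, the preceding proof bounds the expected sum rate of the power control circuit by $m+3$. ∎

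## VI. Conclusion

Without fading, an ergodic criterion lets a network spread a hard search over time and lose nothing. We have shown that independent fast fading makes a loss unavoidable, but only a polylogarithmic one. For general schedules accessed by feasibility tests, the fraction of the capacity region that polynomial work per slot can guarantee is $(\log n)^{-2+o(1)}$. It is attained by ESO with its nonconvex step replaced by a single sweep. For conflict graphs, under Assumption H, our bounds place the exponent between $1$ and $2$. Its exact value remains open, as do the corresponding questions for fading that is dependent across links and for power control with Shannon rates.

## Appendix: Proof of Theorem 1

Let $\xi(k)=\boldsymbol\lambda_1^T(k)\big(\mathbf y(k)-\mathbb E[\mathbf y(k)\mid\mathcal F_k]\big)$. These are martingale differences, and $|\xi(k)|$ is at most a constant times $\|\boldsymbol\lambda(k)\|$. For any $\mathbf x\in\mathcal X$ and $\mathbf y\in\mathcal C$, step (S1) and Proposition 1 give

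$$f_0(\mathbf x(k))+\boldsymbol\lambda^T(k)\hat{\mathbf s}(k)\ge f_0(\mathbf x)+\boldsymbol\lambda_1^T(k)(\gamma\mathbf y-\mathbf x)+\boldsymbol\lambda_2^T(k)\mathbf f_2(\mathbf x)+\xi(k).$$

By (4), $\|\boldsymbol\lambda(k+1)\|^2\le\|\boldsymbol\lambda(k)\|^2-2\epsilon\boldsymbol\lambda^T(k)\hat{\mathbf s}(k)+\epsilon^2\hat S^2$. Summing both inequalities and using $\boldsymbol\lambda(1)=\mathbf 0$, we obtain

$$\sum_{u=1}^k\big[f_0(\mathbf x(u))-f_0(\mathbf x)\big]+\frac{k\epsilon\hat S^2}2\ge\sum_{u=1}^k\big[\boldsymbol\lambda_1^T(u)(\gamma\mathbf y-\mathbf x)+\boldsymbol\lambda_2^T(u)\mathbf f_2(\mathbf x)+\xi(u)\big].\tag{24}$$

Put $H_k=k+\sum_{u\le k}\|\boldsymbol\lambda(u)\|$, which is $\mathcal F_k$-measurable. Each dual step has length at most $\epsilon\hat S$, so

$$\|\boldsymbol\lambda(u)\|^2-\|\boldsymbol\lambda(u-1)\|^2\le2\epsilon\hat S\|\boldsymbol\lambda(u)\|.$$

It follows that $\|\boldsymbol\lambda(k)\|^2\le2\epsilon\hat SH_k$, and hence

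$$\sum_k\frac{\|\boldsymbol\lambda(k)\|^2}{H_k^2}\le\sqrt{2\epsilon\hat S}\,\sum_k\frac{H_k-H_{k-1}}{H_k^{3/2}}\le3\sqrt{2\epsilon\hat S}.\tag{25}$$

The martingale $\sum_k\xi(k)/H_k$ is therefore bounded in $L^2$ and converges almost surely. By Kronecker's lemma, $\sum_{u\le k}\xi(u)=o(H_k)$ almost surely. Fix a sample path on which this holds.

Apply (24) to $(\mathbf x_0,\mathbf y_0)$. The left side is $O(k)$. By strict feasibility, the right side is at least $\delta(H_k-k)-o(H_k)$ for some $\delta>0$. Thus $H_k=O(k)$, which gives $\|\boldsymbol\lambda(k)\|=O(\sqrt k)$ and $\sum_{u\le k}\xi(u)=o(k)$.

By (4),

$$\frac1k\sum_{u=1}^k\hat{\mathbf s}(u)\ge-\frac{\boldsymbol\lambda(k+1)}{\epsilon k}\to\mathbf 0.$$

Together with the concavity of $\mathbf f_2$, this proves i).

Finally, apply (24) to any pair $(\mathbf x,\mathbf y)$ that is feasible in (2). The multiplier terms are nonnegative. Dividing by $k$ and using the concavity of $f_0$ gives $\liminf_kf_0(\bar{\mathbf x}(k))\ge f_0(\mathbf x)-\epsilon\hat S^2/2$. Taking the supremum over feasible pairs proves ii). ∎
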